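# Optimal unified tests for regression discontinuity designs when the balance table can be padded

Claude

*Autonomous unpublished manuscript*

**Abstract.** A researcher who runs a diagnostic test hopes not to reject, and a multiple-testing correction lets her raise the critical value by reporting more covariates. We ask which unified test best resists such padding. We work in the Gaussian limit experiment of the density and balance statistics, with known correlations. Tests may not use the labels of the statistics, and the researcher chooses the added entries after seeing the data. If the original statistics are uncorrelated, the Max test is uniformly most powerful up to an additive $\alpha$ and a constant factor in the permitted table length, whatever the number and pattern of jumps. For a fixed number of original statistics with any nonsingular correlation matrix $V$, we construct one test that is optimal against all large standardized jumps $\theta$. Overturning it takes $\exp\{(1+o(1))\|\theta\|_V^2/2\}$ entries, for a norm that we characterize, and that many entries overturn every test. Wald-type tests fall to $O(|\theta|^2)$ entries. A sharp maximal inequality gives the norm in closed form for nonnegatively equicorrelated covariates.

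## 1 Introduction

A regression discontinuity (RD) design is usually defended by a table of diagnostics. The table contains a density test (McCrary, 2008) and balance tests for predetermined covariates (Lee, 2008). Fusejima, Ishihara and Sawada (2022; hereafter FIS) show that reading these tests one at a time rejects valid designs too often. They derive the joint normal limit of the statistics and propose two unified tests. The standardized Wald (sWald) test sums the squared $t$-statistics, and the Max test takes the largest. Neither dominates in their simulations, and they recommend the sWald test as the default.

However, size control creates a new incentive. The null hypothesis is the conclusion the researcher wants, and she decides how long the table is. Under separate testing, an extra covariate can only hurt her. Under a unified test, it can rescue a failed design although every unfavorable statistic remains on display. We call this *padding*.

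In this study, we determine how much padding a unified test can withstand. We use the normal limit of FIS with known correlations, and we consider all size-controlled tests that treat the entries of the table symmetrically. The researcher may choose the values and correlations of the added entries after seeing the original ones. There are two difficulties. First, a test may notice that the added entries look too good. Second, it may use the correlation matrix to recognize the original entries. We overcome both by constructing padded tables that have nearly the distribution of an honest table from a valid design.

Our first result is nonasymptotic. Suppose that the original statistics are uncorrelated. The power that any test guarantees against tables of length $C_\alpha d$ exceeds by at most $\alpha$ the power that the Max test guarantees against tables of length $d$. The constant depends only on the level $\alpha$, and the competing test may be tailored to the true jumps. In this sense, padding removes the trade-off between tests for sparse and dense alternatives.

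Our second result covers every nonsingular correlation matrix, for a fixed number of original statistics and large jumps. The Max test is then no longer optimal in general. We propose a *pattern scan test*, which compares a contrast with all contrasts in the table that have a similar correlation pattern. It attains the optimal exponent of the required padding for all correlation matrices and all directions of the jumps at once.

Our third result evaluates that exponent for nonnegatively equicorrelated covariates, the main simulation design of FIS. When one of several covariates jumps, the Max test has the optimal exponent if and only if the correlation is at most $1/2$.

This study adds to the literature on the reporting of diagnostics. Snyder and Zhuo (2018) and Eggers, Tuñón and Dafoe (2024) discuss selection in favor of insignificant placebo tests. Bicalho, Bouyamourn and Dunning (2022) point out that irrelevant covariates distort joint balance tests, and they weight covariates by their relevance to the outcome. Sarfati and Vilfort (2026) incorporate the diagnostics into the estimator. Finner and Roters (2001) note that false discovery rate control can be exploited by adding hypotheses, and Di Tillio, Ottaviani and Sørensen (2021) study the information in strategically selected samples. We know of no earlier optimality theory for tests under padding.

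The results also bear on Gaussian signal detection. Ingster (1997) and Donoho and Jin (2004) obtain the detection boundary for sparse signals, and Kotekal and Gao (2021) treat equicorrelated noise. Addario-Berry, Broutin, Devroye and Lugosi (2010) and Abdalla, Paouris and Vershynin (2026) study general sets of alternatives. In those models, nobody selects the null coordinates. We show that selection moves the boundary, much as a monotone adversary does in community detection (Moitra, Perry and Wein, 2016). Our constructions borrow the exchangeable copies of Barber and Candès (2015) and the random energy models of Derrida (1985) and Bolthausen and Kistler (2006).

Section 2 states the model and examines the current tests. Section 3 gives the optimality results, and Section 4 evaluates them for equicorrelated covariates. Section 5 presents two extensions, and Section 6 concludes. The proofs are in Appendix A.

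## 2 Padding of current unified tests

Let $T$ collect the $k$ diagnostic $t$-statistics that the researcher must report. Fix $\alpha\in(0,1/2)$. We write $|\cdot|$ for the Euclidean norm and $\bar\Phi=1-\Phi$ for the standard normal tail.

**Assumption 1.** $T\sim N(\theta,V)$, where $V$ is a known $k\times k$ correlation matrix with smallest eigenvalue $\lambda>0$.

This is the limit experiment corresponding to Theorem 3.1 of FIS. The vector $\theta$ contains the standardized jumps in the density and the covariate means. All our results concern this experiment.

A *table of length $d$* is a pair $(y,R)$, where $y\in\mathbb R^d$ and $R$ is a nonsingular $d\times d$ correlation matrix.

**Assumption 2.** A test is a Borel function $\varphi$ that assigns a rejection probability to every table and satisfies two conditions.

(a) For every $R$, $E\varphi(G,R)\le\alpha$ when $G\sim N(0,R)$.

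(b) Permuting the entries of $y$, together with the rows and columns of $R$, leaves $\varphi$ unchanged.

Condition (a) is size control for a table fixed in advance. Condition (b) says that the test is not told which entries are original. The Wald, sWald and Max tests compare $y'R^{-1}y$, $|y|^2$ and $\|y\|_\infty$ with their null quantiles, and they satisfy both conditions. We do not require monotonicity, so a test may also reject suspiciously good balance.

**Assumption 3.** After observing $T$, the researcher reports a table of length at most $d$ whose first $k$ entries are $T$ and whose leading block is $V$. Her strategy may be randomized and may depend on $(\theta,V)$.

The *guaranteed power* and the *resistance* of a test are

$$
\beta_\varphi(\theta,V;d)=\inf_{\text{strategies}}E\varphi(y,R),\qquad
D_\varphi(\theta,V)=\min\{d\ge k:\beta_\varphi(\theta,V;d)\le 1/2\}.
$$

We allow non-integer $d$. Guaranteed power is nonincreasing in $d$.

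**Remark 1 (Selection suffices).** Our power guarantees hold even against fabricated entries, whereas our impossibility results need only selection. In the strategies behind Theorems 3.1 and 3.2, $R$ takes finitely many values, and the added entries have a density given $(T,R)$. Covariates with no jumps and correlation matrix $R$ have a nondegenerate normal law given $T$. Rejection sampling from a large enough pool of conditionally independent blocks of such covariates therefore reproduces the strategy with arbitrarily small error.

### 2.1 Fact 1: A few covariates overturn the Wald and sWald tests

Append $m$ entries that equal zero and are uncorrelated with all other entries. The Wald and sWald statistics do not change, but their critical values are at least the $(1-\alpha)$-quantile of $\chi^2_m$, which is $m(1+o(1))$. Hence, for fixed $V$ and $|\theta|\to\infty$,

$$
D_{\rm Wald}(\theta,V)=O(|\theta|^2),\qquad D_{\rm sWald}(\theta,V)=O(|\theta|^2).
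$$

For example, take one $t$-statistic equal to $4$, and add eight uncorrelated ones of absolute value at most $0.3$. Both test statistics are at most $16.72$, below the 5% critical value of $16.92$.

### 2.2 Fact 2: The Max test withstands exponentially many covariates

Define $z_d$ by $\bar\Phi(z_d)=\alpha/(2d)$. Padding cannot lower the Max statistic, and the union bound shows that its critical value is at most $z_d$. Hence,

$$
\beta_{\rm Max}(\theta,V;d)\ge P(\|T\|_\infty>z_d). \tag{2.1}
$$

In the example above, the Max test rejects every padded table of length at most $780$. Conversely, appending uncorrelated zeros raises the critical value to $(1+o(1))\sqrt{2\log d}$. For fixed $V$ and $|\theta|\to\infty$, it follows that

$$
\log D_{\rm Max}(\theta,V)=(1+o(1))\|\theta\|_\infty^2/2. \tag{2.2}
$$

## 3 Unified test with optimal resistance to padding

The padding in Fact 1 is crude, and a modified sWald test might detect it. We first show that no modification gains much over the Max test when $V=I$. We then construct a test that makes optimal use of correlation.

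### 3.1 New optimality result for the Max test

**Theorem 3.1.** *Suppose that Assumptions 1–3 hold, and let $C_\alpha=6\alpha^{-1}\log(1/\alpha)$. For every $k$, $\theta$, $V$, $d\ge k$ and test $\varphi$,*

$$
\beta_\varphi(\theta,V;C_\alpha d)\le\alpha+\beta_{\rm Max}(\theta/\sqrt\lambda,I;d).
$$

*One strategy achieves this bound against all tests. In particular,*

$$
\beta_\varphi(\theta,I;C_\alpha d)\le\alpha+\beta_{\rm Max}(\theta,I;d).
$$

Theorem 3.1 does not restrict the number or the sizes of the jumps. Without padding, a sum of squares can detect many small jumps that the maximum misses. With padding, the researcher surrounds each original statistic with a group of decoys, chosen so that the group as a whole looks like a null sample. Her construction fails only when some original statistic is extreme, which is the event that the Max test detects.

Letting $d\to\infty$ also shows that no test is immune to unlimited padding: $\lim_d\beta_\varphi(\theta,V;d)\le\alpha$. Tests must therefore be compared by the amount of padding they withstand.

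### 3.2 Proposed unified test

Correlation carries evidence that the Max test ignores. For instance, two highly correlated covariates should not have very different $t$-statistics. To conceal such a pair, the researcher must supply many other pairs with the same correlation. This suggests calibrating each contrast against its look-alikes in the table.

A *pattern of order $q$* consists of a nonzero vector $a\in\mathbb Q^q$ and a $q\times q$ array of open intervals with rational endpoints. An ordered tuple $S$ of $q$ distinct indices *matches* the pattern if each entry of $R_{SS}$ lies in the corresponding interval. Enumerate all patterns, and define the statistic of the $l$th by

$$
M_l(y,R)=\max\{a'y_S:\ S\text{ matches pattern }l\}.
$$

Order the patterns so that $M_1=\max_iy_i$ and $M_2=\max_i(-y_i)$. Fix a nondecreasing, unbounded integer sequence $J(d)\ge2$.

On a table of length $d$, the *pattern scan (PS) test* rejects if, for some $l\le J(d)$, $M_l(y,R)$ exceeds the upper $\alpha/\{l(l+1)\}$-quantile of $M_l(G,R)$, where $G\sim N(0,R)$. Patterns without a match are skipped. The test satisfies Assumption 2 by the union bound. It does not depend on $k$, $V$ or $\theta$, and its critical values can be simulated as in FIS.

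Its performance is governed by the following norm. An *array of width $m\ge2$* is a centered, jointly normal family $(G_{j,i})_{j\le k,\,i\le m}$ with unit variances. Its covariance matrix may be singular. A *copy of $V$* is a tuple $S=(i_1,\dots,i_k)$ such that $G_S=(G_{1,i_1},\dots,G_{k,i_k})'$ has covariance matrix $V$. Define

$$
h_V(a)=\sup\frac{E\max_{S\text{ a copy of }V}a'G_S}{\sqrt{2\log m}},\qquad
\|\theta\|_V=\sup_{a\ne0}\frac{a'\theta}{h_V(a)}. \tag{3.1}
$$

The first supremum is over arrays of all widths that contain a copy of $V$. We call $\|\cdot\|_V$ the *padding norm*.

**Proposition 3.1.** *Both $h_V$ and $\|\cdot\|_V$ are norms. Whenever $V=BB'$ and $\theta=B\eta$,*

$$
\max_{\emptyset\ne S\subset\{1,\dots,k\}}\frac{\theta_S'V_{SS}^{-1}\theta_S}{|S|}
\ \le\ \|\theta\|_V^2\ \le\ \max_{j}\sum_{l:B_{jl}\ne0}\eta_l^2 .
$$

*In particular, $\|\theta\|_\infty\le\|\theta\|_V\le\|\theta\|_\infty/\sqrt\lambda$.*

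The next theorem shows that the padding norm is the exact threshold.

**Theorem 3.2.** *Suppose that Assumptions 1–3 hold. Fix $k$, $V$ and $\varepsilon\in(0,1)$, and let $|\theta|\to\infty$.*

*(a) If $\log d=(1-\varepsilon)\|\theta\|_V^2/2$, then $\beta_{\rm PS}(\theta,V;d)\to1$.*

*(b) If $\log d=(1+\varepsilon)\|\theta\|_V^2/2$, then there is a strategy under which every test rejects with probability at most $\alpha+o(1)$, uniformly over tests.*

*Consequently, both $\log D_{\rm PS}(\theta,V)$ and $\sup_\varphi\log D_\varphi(\theta,V)$ equal $(1+o(1))\|\theta\|_V^2/2$.*

The supremum includes tests designed for the true $(\theta,V)$. Thus, on the logarithmic scale, knowledge of the alternative does not help a test resist padding.

**Remark 2 (Pattern scan test against Max test).** By (2.2), the Max test has the optimal exponent in the direction $\theta$ exactly when $\|\theta\|_V=\|\theta\|_\infty$. This holds for all $\theta$ if and only if $V=I$. Indeed, suppose that $V_{ij}=\rho\neq0$. Take $\theta_i=1$, $\theta_j=-\operatorname{sign}\rho$ and zeros elsewhere. Proposition 3.1 then gives $\|\theta\|_V^2\ge1/(1-|\rho|)>1$.

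## 4 Exact evaluation for equicorrelated covariates

In the main simulations of FIS, the covariates have a common correlation, and the density statistic is asymptotically uncorrelated with the balance statistics. We compute the padding norm for correlation matrices of this form. For $\rho\in[0,1)$ and $|v|\le|u|$, let

$$
Q_\rho(u,v)=
\begin{cases}
u^2 & \text{if } uv\ge(2\rho-1)u^2,\\[4pt]
\dfrac{(u+v)^2}{4\rho}+\dfrac{(u-v)^2}{4(1-\rho)} & \text{otherwise.}
\end{cases}
$$

**Theorem 4.1.** *Suppose that $V$ is block diagonal and that all off-diagonal entries of block $b$ equal $\rho_b\in[0,1)$, with $\rho_b=0$ for a block of size one. Let $u_b$ and $v_b$ be the two extreme entries of $\theta$ in block $b$, ordered so that $|v_b|\le|u_b|$. Then*

$$
\|\theta\|_V^2=\max_bQ_{\rho_b}(u_b,v_b).
$$

The lower bound in Proposition 3.1 is too weak to give this formula. We use instead a sharp inequality for maxima over correlated pairs (Lemma A.4). The proof also shows that patterns of order at most two suffice for these matrices.

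Table 1 reports the limit of $\log D_{\rm PS}/\log D_{\rm Max}$ with at least two covariates and no jump in the density.

**Table 1: Exponent of the pattern scan test relative to the Max test**

| Alternative | $\rho=0$ | $\rho=0.5$ | $\rho=0.9$ | General $\rho$ |
|---|---|---|---|---|
| All covariates jump equally | 1 | 1 | 1 | $1$ |
| One covariate jumps | 1 | 1 | 2.78 | $1$ if $\rho\le1/2$; otherwise $1/\{4\rho(1-\rho)\}$ |
| Two equal and opposite jumps | 1 | 2 | 10 | $1/(1-\rho)$ |

The first row is the alternative for which FIS find the sWald test most useful. Under padding, the Max test has the optimal exponent there for every $\rho\in[0,1)$.

## 5 Extension

### 5.1 Many moderate jumps

Because Theorem 3.1 is uniform in $k$, it also gives the detection boundary when the number of jumps grows.

**Proposition 5.1.** *Suppose that Assumptions 1–3 hold with $V=I$, $k=\lfloor d^{1-b}\rfloor$ and $\theta_j=\sqrt{2r\log d}$ for all $j$, where $b\in(0,1)$ and $r>0$ are fixed. Let $d\to\infty$. If $r>(1-\sqrt{1-b})^2$, then $\beta_{\rm Max}(\theta,I;d)\to1$. If $r<(1-\sqrt{1-b})^2$, then $\sup_\varphi\beta_\varphi(\theta,I;d)\le\alpha+o(1)$.*

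When the null entries are not selected and $1/2<b<3/4$, the boundary is $r=b-1/2$, and higher criticism attains it (Ingster, 1997; Donoho and Jin, 2004). That boundary is strictly lower. Selecting the null entries thus removes the whole advantage of higher criticism over the maximum on this scale.

### 5.2 Omitted statistics

Suppose that the researcher may also omit some original statistics. After seeing $T$, she keeps any set in a given family $\mathcal K$ of nonempty subsets of $\{1,\dots,k\}$, and then she pads.

**Proposition 5.2.** *In this game, Theorem 3.2 holds with $\|\theta\|_V$ replaced by $\min_{S\in\mathcal K}\|\theta_S\|_{V_{SS}}$, provided that this minimum tends to infinity.*

The same test therefore remains optimal without knowing which omissions are possible.

## 6 Conclusion

When the researcher controls the list of covariates, the choice of aggregation determines how easily a failed design can be rescued. In the Gaussian experiment, Wald-type tests withstand only quadratically many added entries. The Max test withstands exponentially many and is nearly uniformly most powerful for uncorrelated statistics. For a fixed number of correlated statistics, the pattern scan test attains the optimal exponent.

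These results favor the Max test over the sWald test when the list was not fixed in advance, with pairwise contrasts added if the covariates are strongly correlated. They also show the value of labels. A statistic designated in advance, such as the density test, can be given its own share of the level and then cannot be diluted.

Three questions remain open. We have no closed form for the padding norm at a general $V$. We have not proved Theorem 3.2 for growing $k$. Finally, we have not studied how accurate the normal approximation is for very long tables.

## A Formal results

### A.1 Setup and notation

For a matrix $A$, let $|A|_\infty$ be its largest absolute entry. A short row of an array is extended by repeating an entry. We use the following known results.

**(R1)** (Border, 1991.) Let $\xi_1,\dots,\xi_m$ be i.i.d. with law $P$, and let $r$ be measurable with values in $[0,1]$. Suppose that $m\int_Ar\,dP\le1-(1-P(A))^m$ for every measurable $A$. Then some symmetric randomized rule selects at most one index and satisfies $P(i\text{ is selected}\mid\xi_i)=r(\xi_i)$.

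**(R2)** (Chatterjee, 2005.) If $X$ and $Y$ are centered normal vectors in $\mathbb R^n$ with $|E(X_i-X_j)^2-E(Y_i-Y_j)^2|\le\gamma$ for all $i,j$, then $|E\max_iX_i-E\max_iY_i|\le\sqrt{\gamma\log n}$.

**(R3)** (Gaussian concentration.) A maximum $M$ of finitely many centered, jointly normal variables with variances at most $\sigma^2$ satisfies $Ee^{s(M-EM)}\le e^{s^2\sigma^2/2}$. Hence its upper $u$-quantile is at most $EM+\sigma\sqrt{2\log(1/u)}$. Any $n$ such maxima satisfy $E\max_iM_i\le\max_iEM_i+\sigma\sqrt{2\log n}$.

**(R4)** (Borell, 1982.) Let $g$ be a standard normal vector. For positive $\psi$, put $\|\psi\|_p=(E\psi(g)^p)^{1/p}$ and $P_t\psi(z)=E\psi(tz+\sqrt{1-t^2}\,g)$. If $q<0<p<1$ and $0\le t\le\sqrt{(1-p)/(1-q)}$, then $\|P_t\psi\|_q\ge\|\psi\|_p$.

**(R5)** (Gibbs variational inequality.) $E_Qf\le\mathrm{KL}(Q\|P)+\log E_Pe^f$.

### A.2 Preliminary lemmas

The first lemma reduces padding to finding the original statistics inside a null table.

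**Lemma A.1.** *Let $G\sim N(0,R)$, where $R$ is a nonsingular correlation matrix of size at most $d$. Let $S$ be a random $k$-tuple, possibly dependent on $G$, with $R_{SS}=V$. Suppose that the law of $G_S$ is within $\delta$ of $N(\theta,V)$ in total variation. Then there is a strategy with tables of length at most $d$ under which every test rejects with probability at most $\alpha+\delta$.*

The second lemma finds one shifted draw in a null sample.

**Lemma A.2.** *Let $\eta\ge0$, $z\in\mathbb R$ and $m\ge2\bar\Phi(z-\eta)/\bar\Phi(z)$. From $m$ independent standard normal draws, one can select at most one so that the selected value has the law $N(\eta,1)$ restricted to $(-\infty,z]$. No draw is selected with the remaining probability $\bar\Phi(z-\eta)$.*

The third lemma shows that approximate copies of $V$ give the researcher no more than exact ones.

**Lemma A.3.** *Fix $V$, $a\ne0$ and $\delta>0$. There are $\zeta>0$ and $C<\infty$ with the following property. For every $d\ge2$ and every $d\times d$ correlation matrix $R$ for which $\mathcal S=\{S:|R_{SS}-V|_\infty\le\zeta\}$ is nonempty, $G\sim N(0,R)$ satisfies*

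$$
E\max_{S\in\mathcal S}a'G_S\le(1+\delta)h_V(a)\sqrt{2\log d}+C.
$$

### A.3 Proof of the results

**Proof of Lemma A.1.** Couple $(G,S)$ with $T\sim N(\theta,V)$ so that $P(G_S\ne T)\le\delta$. Given $T$, the researcher draws $(G,S)$ from its conditional law. If $G_S=T$, she reports $(G,R)$, permuted so that $S$ comes first. Otherwise, she reports $(T,V)$. By Assumption 2, the rejection probability is at most $E\varphi(G,R)+\delta\le\alpha+\delta$. ∎

**Proof of Lemma A.2.** Let $P=N(0,1)$, $Q=N(\eta,1)$ and $L=dQ/dP$, which is nondecreasing. Put

$$
M=\bar\Phi(z-\eta)/\bar\Phi(z)=E_P[L(\xi)\mid\xi>z].
$$

Then $M\ge\max\{1,L(z)\}$, and $M$ is nondecreasing in $z$. We apply (R1) to $r(x)=L(x)1\{x\le z\}/m\le1$. It suffices to show that

$$
(1-P(A))^m\le1-Q(A)\qquad\text{for }A\subset(-\infty,z].
$$

Suppose first that $Q(A)\le1/2$. Since $P(A)\ge Q(A)/M$, the left side is at most $e^{-2Q(A)}\le1-Q(A)$.

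Suppose next that $Q(A)>1/2$. Then $z>\eta$, so $M\ge1/\{2\bar\Phi(\eta)\}$. Define $s$ by $\Phi(s)=1-P(A)$. The Neyman–Pearson lemma gives $1-Q(A)\ge\Phi(s-\eta)$, and hence $s<\eta$.

The function $\Phi(s)/\Phi'(s)=\int_0^\infty e^{su-u^2/2}du$ is log-convex. Therefore $\psi(s)=-\log\Phi(s)=\int_s^\infty\Phi'/\Phi$ is a tail integral of a log-concave function and is itself log-concave. It follows that $\psi(s-\eta)/\psi(s)$ is nondecreasing in $s$, and

$$
\frac{\psi(s-\eta)}{\psi(s)}\le\frac{\psi(0)}{\psi(\eta)}\le\frac{\log2}{\bar\Phi(\eta)}\le2M\le m.
$$

Thus $\Phi(s)^m\le\Phi(s-\eta)\le1-Q(A)$. ∎

**Proof of Theorem 3.1.** Put $z=z_d$, $\eta=\theta/\sqrt\lambda$,

$$
\Lambda=\sum_j\bar\Phi(z-|\eta_j|),\qquad\delta=1-\prod_j\Phi(z-|\eta_j|).
$$

By (2.1), $1-e^{-\Lambda}\le\delta\le\beta_{\rm Max}(\eta,I;d)$. If $\Lambda>\log(1/\alpha)$, the claimed bound exceeds one. We may therefore assume that $\Lambda\le\log(1/\alpha)$.

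Let $m_j=\lceil2\bar\Phi(z-|\eta_j|)/\bar\Phi(z)\rceil$. Each ratio of tails is at least one, so

$$
\sum_jm_j\le3\Lambda/\bar\Phi(z)=6d\Lambda/\alpha\le C_\alpha d.
$$

Take $F\sim N(0,V-\lambda I)$ and independent standard normal variables $\xi_{j,i}$, and set

$$
G_{j,i}=F_j+\sqrt\lambda\,\xi_{j,i},\qquad j\le k,\ i\le m_j.
$$

These variables have unit variances and a nonsingular covariance matrix. Any fixed choice of one entry per row has covariance matrix $V$.

Apply Lemma A.2 independently to each row of $\xi$, reflecting the row if $\eta_j<0$. If a row selects nothing, take its first entry. All rows select with probability $1-\delta$. Restricted to that event, the law of the selected $\xi$-vector is bounded above by $N(\eta,I)$. The selection is independent of $F$, so the law of $G_S$ is within $\delta$ of $N(\theta,V)$. Lemma A.1 completes the proof. ∎

**Proof of Proposition 3.1.** The function $h_V$ is a supremum of convex, even and positively homogeneous functions. If $a$ is supported on $S$, the maximum in (3.1) involves at most $m^{|S|}$ distinct variables of variance $a'Va$. By (R3), $h_V(a)^2\le|S|\,a'Va$. Taking $a_S=V_{SS}^{-1}\theta_S$ gives the lower bound.

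For the upper bound, let $\theta\ne0$, and denote the right side by $r^2$. For $L>0$, take independent standard normal variables $\xi_{l,i}$ with $i\le\lceil e^{L\eta_l^2}\rceil$. Let row $j$ consist of all sums $\sum_lB_{jl}\xi_{l,i_l}$. Only indices $l$ with $B_{jl}\ne0$ affect that row, so the width satisfies $\log m\le Lr^2+O(1)$. Using the same $(i_l)$ in all rows gives a copy of $V$.

Choose $i_l$ to maximize $\eta_l\xi_{l,i}$. As $L\to\infty$, the selected $\xi_{l,i_l}$ has mean $\sqrt{2L}(\eta_l+o(1))$, so the selected copy has mean $\sqrt{2L}(\theta+o(1))$. Hence $a'\theta\le r\,h_V(a)$ for all $a$.

Finally, take $B=[\sqrt\lambda I,\ (V-\lambda I)^{1/2}]$ and $\eta=(\theta'/\sqrt\lambda,0)'$. This gives $\|\theta\|_V\le\|\theta\|_\infty/\sqrt\lambda$ and $h_V(a)\ge\sqrt\lambda\|a\|_1$. Thus $h_V$ is a norm, and so is its dual $\|\cdot\|_V$. ∎

**Proof of Lemma A.3.** Let $\zeta\in(0,1)$. The constants below do not depend on $d$ or $R$.

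We first replace $R$ by a matrix with few distinct entries, using a random projection of Johnson–Lindenstrauss type. Choose a bounded function $\kappa$ with values in a lattice $n^{-1}\mathbb Z$ such that $E(\kappa(G_1)-G_1)^2\le\zeta^2$. Then $|E\kappa(G_i)\kappa(G_j)-R_{ij}|\le3\zeta$.

Average $\lceil C_1\log d\rceil$ independent copies of the matrix $(\kappa(G_i)\kappa(G_j))_{i,j}$. By Hoeffding's inequality and a union bound over the $d^2$ entries, some realization $\tilde R$ satisfies $|\tilde R-R|_\infty\le4\zeta$. It is positive semidefinite, and its entries take at most $C_2\log d$ values. Let $\tilde G\sim N(0,\tilde R)$. Since $|\mathcal S|\le d^k$, (R2) gives

$$
E\max_{\mathcal S}a'G_S\le E\max_{\mathcal S}a'\tilde G_S+4\|a\|_1\sqrt{\zeta k\log d}. \tag{A.1}
$$

Next, partition $\mathcal S$ according to the matrix $U=\tilde R_{SS}$. There are at most $(C_2\log d)^{k^2}$ groups. In each group $|U-V|_\infty\le5\zeta$, so $U\preceq\omega^2V$ with $\omega^2=1+5k\zeta/\lambda$.

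Fix a group, and take an independent $F\sim N(0,V-U/\omega^2)$. Consider the variables $\tilde G_i/\omega+F_j$, placed in row $j$ and column $i$. Every tuple in the group is now an exact copy of $V$. An entry whose variance is not one belongs to no copy, and we replace it by a unit-variance entry of the same row. Because $Ea'F=0$, definition (3.1) shows that the expected maximum of $a'\tilde G_S$ over the group is at most $\omega h_V(a)\sqrt{2\log d}$.

Combining the groups by (R3), we obtain

$$
E\max_{\mathcal S}a'\tilde G_S\le\omega h_V(a)\sqrt{2\log d}+\omega k\sqrt{2\,a'Va\,\log(C_2\log d)}.
$$

The last term is $o(\sqrt{\log d})$. The result follows from (A.1) when $\zeta$ is small enough. ∎

**Proof of Theorem 3.2 (a).** Choose $\delta>0$ with $(1+\delta)\sqrt{1-\varepsilon}<1-\delta$. By compactness, there is a finite set of rational vectors $a$ such that

$$
\max_a\,a'\theta/h_V(a)\ge(1-\delta)\|\theta\|_V\qquad\text{for all }\theta.
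$$

For each such $a$, take $\zeta$ from Lemma A.3. Choose rational intervals that contain the entries of $V$ and lie within $\zeta$ of them. This gives finitely many patterns, all of which are used once the table length reaches some fixed $d_0\ge2$.

Consider any padded table with length between $d_0$ and $d$. By Lemma A.3 and (R3), the critical value of each of these patterns is at most

$$
(1+\delta)\sqrt{1-\varepsilon}\,h_V(a)\|\theta\|_V+O(1),
$$

uniformly over tables. The original tuple matches every one of the patterns. For the maximizing $a$, the statistic is therefore at least

$$
a'T\ge(1-\delta)h_V(a)\|\theta\|_V+O_p(1),
$$

which exceeds the critical value with probability tending to one.

For tables shorter than $d_0$, the critical values of $M_1$ and $M_2$ are bounded, while $\|T\|_\infty\to\infty$ in probability. Thus, on an event that depends only on $T$ and has probability tending to one, every permitted table is rejected. ∎

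**Proof of Theorem 3.2 (b).** Choose $\delta\in(0,1)$ with $(1-\delta)^{-3}<1+\varepsilon$. We construct a null table that satisfies Lemma A.1 in three steps.

*Step 1: finitely many arrays suffice.* Let $\mathcal A$ be the set of vectors $E[G_S]/\sqrt{2\log m}$, where $G$ is an array of width $m$ and $S$ is a copy of $V$ selected as a function of $G$. The support function of $\mathcal A$ is $h_V$. By compactness of the unit sphere, there are finitely many $v_r\in\mathcal A$ with $\max_ra'v_r\ge(1-\delta)h_V(a)$ for all $a$. Their convex hull contains every vector of padding norm at most $1-\delta$. Let $G^{(r)}$ be the array that generates $v_r$, and let $m_r$ be its width. These objects do not depend on $\theta$.

*Step 2: a copy near $\theta$.* Write $(1-\delta)\theta/\|\theta\|_V=\sum_rw_rv_r$ as a convex combination, and put

$$
L=\frac{\|\theta\|_V^2}{2(1-\delta)^3},\qquad n_r=\Big\lfloor\frac{w_rL}{\log m_r}\Big\rfloor+1.
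$$

Take mutually independent replicates $G^{(r,l)}$ of $G^{(r)}$ for $l\le n_r$. For a multi-index $i=(i_{r,l})$, define

$$
H_{j,i}=\sum_r\sqrt{w_r/n_r}\,\sum_{l\le n_r}G^{(r,l)}_{j,\,i_{r,l}}.
$$

This is an array whose width satisfies $\log m=\sum_rn_r\log m_r\le L+O(1)$. Choosing a copy of $V$ in every replicate yields a copy of $V$ in $H$.

Apply the selection rule that defines $v_r$ in each replicate, and let $W$ be the value of the resulting copy. By independence, its covariance matrix is a convex combination of finitely many fixed matrices. Its mean is

$$
\sum_r\sqrt{2w_rn_r\log m_r}\;v_r=\sqrt{2L}\sum_rw_rv_r+O(1).
$$

Hence $\sqrt{1-\delta}\,W=\theta+O_p(1)$.

*Step 3: correction of the distribution.* Let $\sigma^2=\delta\lambda$ and $m_0=\lceil|\theta|\rceil$. Take $F\sim N(0,\delta V-\sigma^2I)$ and standard normal variables $\xi_{j,i,l}$, independent of each other and of $H$. Set

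$$
G_{j,(i,l)}=\sqrt{1-\delta}\,H_{j,i}+F_j+\sigma\xi_{j,i,l},\qquad l\le m_0.
$$

These variables have unit variances and a nonsingular covariance matrix. Their number is $kmm_0=\exp\{L+O(\log|\theta|)\}$, which is eventually at most $d$. A copy of $V$ in $H$, with any fixed choice of $l$ in each row, is a copy of $V$ in $G$.

Draw an independent $T^0\sim N(\theta,V-\sigma^2I)$, and put

$$
\eta=(T^0-\sqrt{1-\delta}\,W-F)/\sigma=O_p(1).
$$

Condition on $(H,F,T^0)$. In row $j$, keep the index $i_j$ selected in Step 2. Choose $l$ with probability proportional to $L_j(\xi_{j,i_j,l})$, where $L_j(x)=e^{\eta_jx-\eta_j^2/2}$. With respect to $N(\eta_j,1)$, the chosen draw has density

$$
E\frac{m_0}{L_j(x)+\sum_{l=2}^{m_0}L_j(\xi_{j,i_j,l})}
\ \ge\ \frac{m_0}{L_j(x)+m_0-1}\ \ge\ 1-\frac{L_j(x)}{m_0},
$$

by Jensen's inequality. Its law is therefore within $e^{\eta_j^2}/m_0$ of $N(\eta_j,1)$ in total variation.

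The rows are conditionally independent. Hence the conditional law of the selected copy is within $\sum_je^{\eta_j^2}/m_0$ of $N(T^0,\sigma^2I)$. Unconditionally, its distance from $N(\theta,V)$ is at most $E\min\{1,\sum_je^{\eta_j^2}/m_0\}$, which tends to zero. Lemma A.1 gives (b). The statement on resistances follows from (a) and (b) because $\alpha<1/2$. ∎

**Proof of Theorem 4.1.** Consider one block, and drop the subscript $b$. Reversing the signs within a block changes neither side, so we may assume that $u\ge|v|$.

For the upper bound, represent the block by a common factor with loading $\sqrt\rho$ and individual factors with loading $\sqrt{1-\rho}$. Give the common factor the coefficient $\eta_0$ and factor $j$ the coefficient $\eta_j=(\theta_j-\sqrt\rho\,\eta_0)/\sqrt{1-\rho}$. Choose

$$
\eta_0=\sqrt\rho\,u\quad\text{if }v\ge(2\rho-1)u,\qquad
\eta_0=\frac{u+v}{2\sqrt\rho}\quad\text{otherwise.}
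$$

Since $v\le\theta_j\le u$, we have $\eta_0^2+\eta_j^2\le Q_\rho(u,v)$ in both cases. Doing this in every block and applying Proposition 3.1 gives the upper bound.

For the lower bound, the first case follows from $\|\theta\|_V\ge\|\theta\|_\infty$. In the second case, define $a_1$ and $a_2$ by

$$
a_1-a_2=\frac{u+v}{2\rho},\qquad a_1+a_2=\frac{u-v}{2(1-\rho)}.
$$

Because $-u\le v<(2\rho-1)u$, we have $a_1\ge a_2>0$. Let $a$ equal $a_1$ at the position of $u$, $-a_2$ at the position of $v$, and zero elsewhere. Then $a'\theta=Q_\rho(u,v)$. Lemma A.4 below gives

$$
h_V(a)^2\le(a_1+a_2)^2-4\rho a_1a_2=\rho(a_1-a_2)^2+(1-\rho)(a_1+a_2)^2=Q_\rho(u,v).
$$

Hence $\|\theta\|_V^2\ge Q_\rho(u,v)$. ∎

**Proof of Proposition 5.1.** We have $\|T\|_\infty=(\sqrt r+\sqrt{1-b}+o_p(1))\sqrt{2\log d}$. The first claim follows from (2.1). If $\sqrt r+\sqrt{1-b}<1$, padding with uncorrelated zeros shows that $\beta_{\rm Max}(\theta,I;d/C_\alpha)\to0$. The second claim then follows from Theorem 3.1. ∎

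**Proof of Proposition 5.2.** For part (a), intersect the events from the proof of Theorem 3.2 (a) over the finitely many $S\in\mathcal K$. For part (b), keep a minimizing $S$ and apply Theorem 3.2 (b) to $T_S$. ∎

### A.4 Auxiliary lemma

The following maximal inequality is the main step in Theorem 4.1. The matching upper bound in that theorem shows that its constant is sharp.

**Lemma A.4.** *Let $(X_i)_{i\le m}$ and $(Y_l)_{l\le m}$ be jointly normal with zero means and unit variances. Let $\rho\in[0,1)$ and $a_1\ge a_2>0$. If at least one pair has correlation $\rho$, then*

$$
E\max_{(i,l):\,EX_iY_l=\rho}(a_1X_i-a_2Y_l)\le\sqrt{2\log m\,\{(a_1+a_2)^2-4\rho a_1a_2\}}.
$$

**Proof.** By continuity, we may assume that $a_1>a_2$. Put

$$
t=\frac{a_1-a_2}{a_1+a_2}\in(0,1),\qquad\nu_1=\frac{1+t}2,\qquad\nu_2=\frac{1-t}2.
$$

Let $g$ be a standard normal vector, and write $\ell(x)=x'g-|x|^2/2$. We first show that, for any sets $\mathcal X$ and $\mathcal W$ of at most $m$ vectors each,

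$$
E\max_{x\in\mathcal X,\,w\in\mathcal W}\{\nu_1\ell(x)+\nu_2\ell(w)-2\nu_1\nu_2\,x'w\}\le\log m. \tag{A.2}
$$

Let $\hat x$ be the first component of a maximizer, chosen as a measurable function of $g$. Define

$$
f(y)=\log\frac1{|\mathcal W|}\sum_we^{w'y-|w|^2/2},\qquad
\bar f(y)=\log\frac1{|\mathcal W|}\sum_we^{-tw'y-t^2|w|^2/2}.
$$

Since $2\nu_1=1+t$, the maximum in (A.2) is at most

$$
\nu_1\ell(\hat x)+\nu_2f(g-(1+t)\hat x)+\nu_2\log m. \tag{A.3}
$$

Put $Z=g-\hat x$. Let $\Delta_x$ be the Kullback–Leibler divergence of the law of $Z$ given $\hat x=x$ from $N(0,I)$. Given $\hat x=x$, the density of $g$ with respect to $N(x,I)$ is $1\{\hat x=x\}e^{-\ell(x)}/P(\hat x=x)$. The entropy of $\hat x$ is at most $\log m$, so

$$
E\Delta_{\hat x}\le\log m-E\ell(\hat x). \tag{A.4}
$$

For fixed $x$, let $\psi_x(z)=e^{f(z-tx)}$. Direct integration gives $P_t\psi_x(-z)=e^{\bar f(x+z)}$. Take $p=1-t$ and $s=(1-t)/t$. Two applications of (R5), together with the symmetry of $N(0,I)$, yield

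$$
\begin{aligned}
E[f(Z-tx)\mid\hat x=x]&\le\log\|\psi_x\|_p+\Delta_x/p,\\
E[\bar f(x+Z)\mid\hat x=x]&\ge\log\|P_t\psi_x\|_{-s}-\Delta_x/s.
\end{aligned}
$$

Because $(1-p)/(1+s)=t^2$, (R4) gives $\|\psi_x\|_p\le\|P_t\psi_x\|_{-s}$. Moreover, $1/p+1/s=\nu_1/\nu_2$, and $E\bar f(g)\le\log Ee^{\bar f(g)}=0$. Averaging over $\hat x$, we obtain

$$
Ef(g-(1+t)\hat x)\le(\nu_1/\nu_2)\,E\Delta_{\hat x}.
$$

Together with (A.3) and (A.4), this proves (A.2).

Finally, represent $X_i=x_i'g$ and $Y_l=w_l'g$ with unit vectors $x_i$ and $w_l$. Apply (A.2) to $\mathcal X=\{cx_i\}$ and $\mathcal W=\{-cw_l\}$ for $c>0$, and keep only the pairs with $x_i'w_l=\rho$. This gives

$$
\frac{c}{a_1+a_2}\,E\max(a_1X_i-a_2Y_l)\le\log m+\frac{c^2}2(1-4\rho\nu_1\nu_2).
$$

Optimizing over $c$ completes the proof. ∎
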